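# Tight Limits of Noise Injection for Imitator Policies with Continuous Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Lipschitz Markov Decision Process, Behavioral Cloning with action error $\varepsilon$ can lose $\varepsilon^\alpha$ in return, where $\alpha$ is the Hölder exponent of the imitator's value function. Noise injection makes the loss linear in $\varepsilon$, but only relative to the noisy expert. We determine what it can achieve relative to the expert itself. If actions lie in $\mathbb R^m$, the expert's Q-function is $\beta$-Hölder in the action, and the error is measured in $L^q$, then the best possible guarantee is, up to constant factors,
$$\min\Big\{\varepsilon^\alpha,\ \big(m^{(q-\alpha)/2}\varepsilon^q\big)^{\beta/(q+\beta-\alpha)}\Big\}.$$
Independent Gaussian noise attains it. The lower bound holds for every additive noise chosen before the expert's current action is seen, and for every learner, even with known dynamics. If the imitator is deployed without noise, nothing better than $\varepsilon^\alpha$ can be guaranteed. Once $m$ is of order $\log(1/\varepsilon)$ or larger, these limits persist, up to a logarithm, for experts that cancel any perturbation at once.

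## 1 Introduction

Behavioral Cloning (BC) fits a policy to the actions of an expert by regression. The fit is measured on the states of the demonstrations, whereas the return is collected on the states that the imitator reaches. With continuous actions, the two can be far apart. Maran, Metelli, and Restelli (2023) showed that, in a Lipschitz Markov Decision Process (MDP), an error $\varepsilon$ may cost $\varepsilon^\alpha$, with an exponent $\alpha$ that tends to zero as the discount factor tends to one.

A standard remedy is to perturb the expert's actions (Laskey et al. 2017). Maran et al. proved that, if the same noise is added to expert and imitator, the difference between their returns is linear in $\varepsilon$. The constant diverges as the noise vanishes, and they assess the return lost to the noise only by experiment. This leaves open whether noise improves the exponent once it is paid for, and which noise is best.

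Later work does not settle the question. The lower bounds of Simchowitz, Pfrommer, and Jadbabaie (2025) and Lazzati et al. (2026) concern unperturbed demonstrations. Zhang et al. (2025) show that noise injection removes compounding error, but they need smooth dynamics and policies. We are not aware of a lower bound that applies to all ways of injecting noise.

**Original Contributions.** We identify the optimal guarantee of noise injection in Lipschitz MDPs, as a function of both the error and the action dimension.

1. We bound the gap between a Gaussian-noise imitator and the noiseless expert. For the mean squared error and an expert with a Lipschitz Q-function, the exponent is $2/(3-\alpha)$, where the bounds of Maran et al. give $\max\{\alpha,1/2\}$ (Section 3).
2. Our main result is a matching lower bound. It allows noise that is heavy-tailed, state-dependent, correlated in time or adapted to earlier episodes, and imitators that are randomized or history-dependent. On a variant of the hard instances, one round of on-policy labels does polynomially better (Section 4).
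3. We show that the obstruction survives for perfectly stable experts when the action dimension is at least logarithmic in $1/\varepsilon$ (Section 5).

## 2 Preliminaries

### 2.1 Mathematical Background

**Notation.** We fix $\gamma\in(0,1)$, $\alpha\in(0,1)$, $\beta\in[\alpha,1]$ and $q\ge1$, and we set $L:=\gamma^{-1/\alpha}$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on these parameters. We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{clip}$ for the projection onto $[0,1]$.

**Continuity.** A real function $f$ is $(\beta,K)$-Hölder continuous (HC) if $|f(x)-f(x')|\le K d(x,x')^\beta$. The $q$-Wasserstein distance $\mathcal W_q$ between two laws is the least value of $(\mathbb E\,d(X,Y)^q)^{1/q}$ over their couplings.

### 2.2 Markov Decision Processes

We consider MDPs $(\mathcal S,\mathbb R^m,p,r,\gamma,\mu)$ with a Polish metric state space and rewards in $[-1,0]$. A policy $\pi$ has value functions $Q^\pi,V^\pi$, return $J^\pi$ and normalized discounted visitation distribution $d^\pi$. The expert $\pi_E$ and the imitator $\pi_I$ are Markov and stationary, with finite $q$-th moments. The performance difference lemma (Kakade and Langford 2002) states that
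$$J^{\pi}-J^{\pi'}=\frac1{1-\gamma}\,\mathbb E_{s\sim d^\pi}\Big[\mathbb E_{a\sim\pi(\cdot|s)}Q^{\pi'}(s,a)-\mathbb E_{a\sim\pi'(\cdot|s)}Q^{\pi'}(s,a)\Big].\tag{1}$$

**Assumption 1** (Lipschitz MDP and imitator). With respect to $d(s,s')+\|a-a'\|$, the reward is $1$-Lipschitz and the transition model is $L_p$-Lipschitz in $\mathcal W_1$. The imitator is $L_\pi$-Lipschitz in $\mathcal W_1$, and $L_p(1+L_\pi)\le L$.

Thus $\alpha=\log(1/\gamma)/\log L$ is the critical exponent of Maran et al. To account for the cost of the noise, we must also say how well the expert tolerates it.

**Assumption 2** (Tolerant expert). For every $s$, the function $Q^{\pi_E}(s,\cdot)$ is $(\beta,1)$-HC.

This is a metric form of the recoverability condition of Ross, Gordon, and Bagnell (2011). An *instance* consists of an MDP, an expert and an imitator. We denote by $\mathcal C_m$ the class of instances that satisfy both assumptions.

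### 2.3 Noise Injection

**Definition 1.** A *noise-injection learner* with budget $n$ is given $\mathcal S$ and $\pi_I$. It runs $n$ episodes and retains the first $n$ steps of each. At step $t$ of an episode:

1. It sees $s_t$ and picks $\eta_t\in\mathbb R^m$, as an arbitrary randomized measurable function of the retained data and the current episode so far.
2. The expert draws $a_{E,t}\sim\pi_E(\cdot|s_t)$, and $a_{E,t}+\eta_t$ is executed.
3. The learner sees $a_{E,t}$ and the reward.

It then returns a policy $\hat\pi$, which may be randomized and may depend on the whole history of states and actions. Its *gap* is $J^{\pi_E}-\mathbb E J^{\hat\pi}$.

The policy $\pi_I$ stands for the outcome of the regression. The learner receives it for free and may modify or ignore it. Its error is measured on the learner's own noisy demonstrations. With $s^j_t$ the state at step $t$ of episode $j$, we define
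$$\mathcal E^q:=\frac{1-\gamma}{n}\sum_{j=1}^n\sum_{t\ge0}\gamma^t\,\mathbb E\Big[\mathcal W_q\big(\pi_E(\cdot|s_t^j),\pi_I(\cdot|s_t^j)\big)^q\Big].$$
For i.i.d. noise and $q=1$, this is the error used by Maran et al. For deterministic policies and $q=2$, $\mathcal E^2$ is the mean squared error (MSE).

Definition 1 covers the adaptive covariances of Laskey et al., the mixtures of clean and noisy episodes of Zhang et al., and action chunking. Its essential restriction is that $\eta_t$ cannot depend on the current expert action. Otherwise the learner could cancel that action and execute its own, which is on-policy data collection.

The best guarantee that noise injection can offer at error level $\varepsilon\in(0,1]$ is
$$G_n(\varepsilon,m):=\inf_{\text{learners with budget }n}\ \sup\big\{\text{gap}:\ \text{instances of }\mathcal C_m\text{ on which }\mathcal E\le\varepsilon\big\}.$$
We will compare it with
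$$\mathcal R(\varepsilon,m):=\min\Big\{\varepsilon^\alpha,\ \big(m^{(q-\alpha)/2}\varepsilon^q\big)^{\beta/(q+\beta-\alpha)}\Big\}.$$

## 3 Bound for Noisy Imitators against the Noiseless Expert

Let $\pi_{E,\sigma}$ and $\pi_{I,\sigma}$ be the two policies with i.i.d. $\mathcal N(0,\sigma^2I)$ noise added, and let the demonstrations come from $\pi_{E,\sigma}$. The noise-injection theorem of Maran et al. (Section 5) gives
$$J^{\pi_{E,\sigma}}-J^{\pi_{I,\sigma}}\lesssim \mathcal E/\sigma .$$
By (1) and Assumption 2, the noise costs the expert at most of order $(\sqrt m\sigma)^\beta$. Balancing the two terms yields the exponent $\beta/(1+\beta)$. This never exceeds $1/2$ and can be smaller than $\alpha$.

That calculation overcharges small errors. An error well below the noise level barely changes the law of the trajectory, so it should be charged at the expert's exponent $\beta$. Only larger errors need to be charged at the imitator's exponent $\alpha$.

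**Theorem 1.** *Suppose that, for all $s$, $Q^{\pi_E}(s,\cdot)$ is $(\beta,K_E)$-HC and $Q^{\pi_{I,\sigma}}(s,\cdot)$ is $(\alpha,K_I)$-HC. Let $k:=\max\{2,q,q/(q-\alpha)\}$ and $\tau:=\sigma\sqrt{1-\gamma}/(3k)$. Then*
$$J^{\pi_E}-J^{\pi_{I,\sigma}}\le\frac{K_E(2\sqrt m\,\sigma)^\beta+4K_I\,\tau^{\alpha-q}\,\mathcal E^q}{1-\gamma}.$$
*Consequently, $G_n(\varepsilon,m)\lesssim\mathcal R(\varepsilon,m)$.*

The proof is in Appendix B. It clips the error before adding Gaussian noise, a device familiar from differential privacy (Abadi et al. 2016). It then changes measure on whole trajectories, in the spirit of Foster, Block, and Misra (2024).

Block et al. (2023) and Cao and Xie (2026) also obtain guarantees for randomized imitators, using continuity in total variation. Their constants deteriorate as the noise vanishes, and they do not identify the optimal trade-off.

**Remark 1.** For fixed $m$, the exponent of $\varepsilon$ in $\mathcal R$ is
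$$\theta:=\frac{q\beta}{q+\beta-\alpha}.$$
If $\alpha<\beta$, then $\alpha<\theta<\beta$. If $\alpha=\beta$, then $\theta=\alpha$.

## 4 No Other Noise Does Better

By (1), an error $\varepsilon$ measured on the imitator's own states costs at most of order $\varepsilon^\beta$. One might hope that a well-designed noise could substitute for those states and raise $\theta$ to $\beta$. We show that it cannot raise $\theta$ at all.

### 4.1 The Tightness of the Gaussian Bound

**Theorem 2** (Optimal error rate for noise injection). *Let $m,n\ge1$ and $\varepsilon\in(0,1]$. For every noise-injection learner with budget $n$, there is an instance of $\mathcal C_m$ on which $\mathcal E\le\varepsilon$ and the gap is $\gtrsim\mathcal R(\varepsilon,m)$. Hence*
$$G_n(\varepsilon,m)\asymp\mathcal R(\varepsilon,m).$$
*If the learner returns $\pi_I$ unchanged, the lower bound improves to $\gtrsim\varepsilon^\alpha$.*

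*Both lower bounds hold even if the learner is told $p$ and $\mu$. The dynamics are deterministic, and the expert is deterministic, optimal and Lipschitz with a constant independent of $m,n,\varepsilon$.*

The proof is in Appendix C, and the idea is as follows. The state contains $m$ hazards of size $\delta$, each of which grows by a factor $L$ per step unless an action removes it. In a fraction $\nu$ of the episodes, one hazard is harmful and the expert removes it immediately. The policy that does nothing then has error $\mathcal E^q\asymp\nu\delta^q$.

Noise does not expose this policy. To keep the harmful hazard alive, the noise would have to cancel the expert's action at every step without seeing it.

At deployment, the learner cannot tell which hazard is harmful, if any. Removing a constant fraction of them costs about $(\sqrt m\delta)^\beta$, and leaving them costs about $\nu\delta^\alpha$. These are the two terms of Theorem 1, with $\delta$ in place of $\sigma$.

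The use of initial states absent from the data follows Rajaraman et al. (2020). Letting the dynamics amplify an unavoidable regression error follows Simchowitz et al. (2025), and the clipped expanding coordinate is the example of Maran et al. What is new is that the amplification stays hidden under every noise, and that every defense against it has a matching cost.

**Remark 2.** Noise improves on plain BC exactly when $m\ll\varepsilon^{-2(1-\alpha/\beta)}$. In particular, if the expert's value function is no more regular than the imitator's ($\beta=\alpha$), the bias consumes the entire gain.

### 4.2 Comparison with On-Policy Data

The instances of Theorem 2 hide information from every learner. A small modification makes them easy for a learner that executes $\pi_I$ and asks the expert for labels, as in one round of DAgger (Ross et al. 2011).

**Proposition 3.** *Let $\zeta\in(0,1]$, $m\ge1$, $n\ge2$ and $\varepsilon\in(0,1]$. There is a family $\mathcal F\subset\mathcal C_m$, with transition model unknown to the learner, such that:*

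1. *Every noise-injection learner with budget $n$ has $\mathcal E\le\varepsilon$ and gap $\gtrsim\mathcal R(\varepsilon,m)$ on some instance of $\mathcal F$, with a constant that also depends on $\zeta$.*
2. *There is a learner that observes $n$ labeled rollouts of $\pi_I$, each of length $n$, and has gap $\lesssim\varepsilon n^\zeta+1/n$ on every instance of $\mathcal F$.*

The proof is in Appendix C. With $n\asymp1/\varepsilon$, the on-policy gap is $O(\varepsilon^{1-\zeta})$, whereas noise injection is limited to the exponent $\theta<1$.

## 5 Stability Is Not Enough

Control-theoretic analyses assume that the expert is incrementally stable: trajectories subject to similar perturbations approach each other. We now impose an extreme form of this property.

**Definition 2.** A deterministic expert is *deadbeat* if the following holds for any two initial states and any two sequences $(u_t),(u'_t)$. The trajectories driven by $\pi_E(s_t)+u_t$ and $\pi_E(s'_t)+u'_t$ can be coupled so that $d(s_{t+1},s'_{t+1})\le\|u_t-u'_t\|$ for all $t\ge1$.

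Even then, noise can miss a cone of directions, because a cone has exponentially small measure in high dimension.

**Example 1.** Let $v\in\{\pm m^{-1/2}\}^m$, and let $a^\perp$ be the component of $a$ orthogonal to $v$. Take $\mathcal S=[0,1]$, reward $-s$, initial state $\delta=L^{-T}$ with $T\ge1$, and
$$s'=\mathrm{clip}\big(Ls+\tfrac12\langle a,v\rangle-\tfrac12\|a^\perp\|\big),\qquad\pi_E(s)=-2Lsv,\qquad\pi_I=0.$$
Under the noisy expert, $s'=\mathrm{clip}(\frac12\langle\eta,v\rangle-\frac12\|\eta^\perp\|)$, so the expert is deadbeat. For any i.i.d. noise, Lemma 2 in Appendix A gives a $v$ with $\mathbb P(s_t>0)\le e^{-m/4}$ for all $t\ge1$. If $m\ge4q\log(1/\delta)$, then $\mathcal E\le2L\delta$, even if clean episodes are mixed in. Yet $\pi_I$ reaches $s_T=1$ and loses at least $\gamma^T=\delta^\alpha$.

Here the dynamics are deterministic and both policies are linear. So the smoothness of the dynamics assumed by Zhang et al. (2025) cannot be weakened to Lipschitz continuity without an exponential cost in the dimension. The next theorem extends the example to all learners.

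**Theorem 4.** *Let $\beta=1$. There is a constant $C$ such that the following holds whenever $\varepsilon\in(0,1]$ and $m\ge C\log(2/\varepsilon)$. For every noise-injection learner, there is an instance of $\mathcal C_m$ with an optimal, Lipschitz, deadbeat expert on which $\mathcal E\le\varepsilon$ and*
$$J^{\pi_E}-\mathbb EJ^{\hat\pi}\gtrsim\mathcal R\Big(\varepsilon,\frac{m}{\log(2/\varepsilon)}\Big).$$
*If the learner returns $\pi_I$ unchanged, the lower bound improves to $\gtrsim\varepsilon^\alpha$.*

The proof is in Appendix D. In this theorem the learner is not told $p$ or $\mu$.

**Remark 3.** Suppose that noise injection guarantees a gap of at most $K(m)\varepsilon^{\theta'}$ for deadbeat experts, with $\theta'>\theta$. Taking $\varepsilon=2e^{-m/C}$ shows that $K(m)$ grows exponentially in $m$.

## 6 Practical Considerations

The table lists the exponents for fixed $m$. The last column takes $\gamma=0.99$ and $L=1.15$.

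| Setting | Exponent | MSE, $\beta=1$ | Value |
|---|---|---|---|
| No noise (tight) | $\alpha$ | $\alpha$ | 0.07 |
| Best noise, in demonstrations only (tight) | $\alpha$ | $\alpha$ | 0.07 |
| Noise in both phases, earlier bound plus bias | $\frac{\beta}{1+\beta}$ | $\frac12$ | 0.50 |
| Noise in both phases (tight) | $\frac{q\beta}{q+\beta-\alpha}$ | $\frac{2}{3-\alpha}$ | 0.68 |
| Error measured on the imitator's states | $\beta$ | $1$ | 1 |

For a tolerant expert and a long horizon, noise injection therefore brings a large gain. In the worst case, that gain is lost if the fitted policy is deployed as it is. Block et al. (2023) reached a related conclusion for noise added to observations.

The table compares guarantees at equal regression error. It does not account for the effect of the noise on the difficulty of the regression.

## 7 Conclusions

We have determined, up to constant factors, how far noise injection can improve the guarantees of BC in Lipschitz MDPs. Gaussian noise, kept on at deployment, is optimal among all noise-injection learners. Its exponent lies strictly between those of the imitator and the expert whenever the two differ.

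The results are worst-case statements, and the hard instances are non-smooth by design. We have not optimized the dependence on $1-\gamma$. For deadbeat experts, the bounds differ by a logarithmic factor, and our lower bound does not cover dimensions below order $\log(1/\varepsilon)$.

## Appendix A: General Tools

The first lemma is the Hölder theorem of Maran et al. at the critical exponent. That endpoint is known (Harder and Peitz 2024), and we include a proof in our setting.

**Lemma 1.** *Under Assumption 1, for all $s$ and $\sigma\ge0$, the function $Q^{\pi_{I,\sigma}}(s,\cdot)$ is $(\alpha,K)$-HC with $K=\frac1{1-\gamma}+\frac1{1-L^{\alpha-1}}$.*

*Proof.* Adding independent noise does not increase $\mathcal W_1$, so $\pi_{I,\sigma}$ is $L_\pi$-Lipschitz. One step of the state-action chain multiplies the Lipschitz constant of a function by at most $L_p(1+L_\pi)\le L$. So, for two initial actions at distance $d>0$, the expected rewards at time $t$ differ by at most $\min\{1,L^td\}$.

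Let $T\ge0$ be the least integer with $L^Td\ge1$. The discounted terms with $t\ge T$ sum to at most $\gamma^T/(1-\gamma)\le d^\alpha/(1-\gamma)$. For $t<T$ we have $\gamma^tL^td=d^\alpha(L^td)^{1-\alpha}$, and these terms sum to at most $d^\alpha/(1-L^{\alpha-1})$. ∎

**Lemma 2.** *Let $v$ be uniform on $\{\pm m^{-1/2}\}^m$, let $\eta$ be independent of $v$, and let $\kappa\in(0,1]$. With $\eta^\perp$ the component of $\eta$ orthogonal to $v$,*
$$\mathbb P\big(\langle\eta,v\rangle>\kappa\|\eta^\perp\|\big)\le e^{-m\kappa^2/4}.$$

*Proof.* Since $\|\eta\|^2=\langle\eta,v\rangle^2+\|\eta^\perp\|^2$, the event implies $\langle\eta,v\rangle>\kappa\|\eta\|/\sqrt2$. Apply Hoeffding's inequality conditionally on $\eta$. ∎

Each lower bound draws a random instance $\mathcal I$. Its states carry a *context* in $\{1,\dots,N\}$, and the initial context is uniform. Each context is *marked* independently with probability $\nu$. We run the learner and then one deployment episode of $\hat\pi$. The next lemma extracts a fixed instance from this experiment.

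**Lemma 3.** *Assume $N\nu\ge1$ and $\mathbb E[\mathcal E^q]\le\varepsilon^q/400$. Let $X$ be a random variable with $\mathbb EX\ge1/4$ and*
$$0\le X\le1+\nu^{-1}\mathbf 1\{\text{the initial context of the deployment is marked}\}.$$
*Then, with positive probability over $\mathcal I$, both $\mathcal E\le\varepsilon$ and $\mathbb E[X|\mathcal I]\ge1/8$.*

*Proof.* Let $\hat\nu$ be the fraction of marked contexts and $Y:=\mathbb E[X|\mathcal I]$. Then $Y\le1+\hat\nu/\nu$, so $\mathbb EY^2\le4+1/(N\nu)\le5$. By the Markov and Cauchy–Schwarz inequalities, $\mathbb E[Y\mathbf 1\{\mathcal E>\varepsilon\}]\le\sqrt{5/400}<1/8$. Hence $\mathbb E[Y\mathbf 1\{\mathcal E\le\varepsilon\}]>1/8$. ∎

**Choice of parameters.** Given an effective dimension $D\ge1$ and a constant $\chi\in(0,1)$, set
$$\delta_*:=\max\big\{\varepsilon,(\varepsilon^qD^{-\beta/2})^{1/(q+\beta-\alpha)}\big\}\le1,\qquad\nu:=\tfrac12(\varepsilon/\delta_*)^q .$$
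Let $T$ be the least integer such that $\delta:=L^{-T}\le\chi\delta_*$. Then $T\ge1$ and $\delta\ge\chi\delta_*/L$. Direct substitution gives $\mathcal R(\varepsilon,D)=\varepsilon^q\delta_*^{\alpha-q}\le(\sqrt D\delta_*)^\beta$. Therefore
$$\nu\le\tfrac12,\quad\nu\delta^q\le(\chi\varepsilon)^q,\quad\gamma^T=\delta^\alpha,\quad R_0:=\min\{(\sqrt D\delta)^\beta,\nu\delta^\alpha\}\ge\frac{\chi}{2L}\mathcal R(\varepsilon,D).\tag{2}$$
The number of contexts $N$ is always chosen last, and as large as needed.

## Appendix B: Proof of the Upper Bound

*Proof of Theorem 1.* At each state, draw $(a_E,a_I)$ from a $\mathcal W_q$-optimal coupling of the two policies, chosen measurably in the state (Villani 2009, Corollary 5.22). Let $\Delta:=a_I-a_E$, and let $\bar\Delta$ be its projection onto the ball of radius $\tau$. Put $x:=\|\Delta\|/\tau$ and $\bar x:=\min\{1,x\}$. Let $\bar\pi$ be the policy that plays $a_E+\bar\Delta+\eta$, with $\eta\sim\mathcal N(0,\sigma^2I)$.

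**Step 1: decomposition.** Apply (1) to $(\bar\pi,\pi_E)$. Since $\mathbb E\|\bar\Delta+\eta\|\le\tau+\sqrt m\sigma\le2\sqrt m\sigma$, Jensen's inequality gives
$$J^{\pi_E}-J^{\bar\pi}\le\frac{K_E(2\sqrt m\sigma)^\beta}{1-\gamma}.\tag{3}$$
Next apply (1) to $(\bar\pi,\pi_{I,\sigma})$. With the same $\eta$, their actions differ by $\|\Delta-\bar\Delta\|\le\tau x\mathbf 1\{x>1\}$. Hence
$$J^{\bar\pi}-J^{\pi_{I,\sigma}}\le K_I\tau^\alpha\sum_t\gamma^t\,\mathbb E_{\bar\pi}\big[x_t^\alpha\mathbf 1\{x_t>1\}\big].\tag{4}$$

**Step 2: change of measure.** From now on, $\mathbb E$ refers to the noisy expert. Given $(s_t,a_{E,t},a_{I,t})$, the actions executed by $\bar\pi$ and $\pi_{E,\sigma}$ are Gaussian with means that differ by $\bar\Delta_t$. So the history up to and including $(s_t,a_{E,t},a_{I,t})$ has likelihood ratio $Z_t$, where
$$Z_0=1,\qquad Z_{t+1}=Z_t\,e^{b_tg_t-b_t^2/2},\qquad b_t=\bar x_t\tau/\sigma,$$
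and $g_t$ is standard normal given that history.

For $x>1$ and $y\ge0$, we have $yx^\alpha\le\max\{x^q,y^{q/(q-\alpha)}\}$. Take $y=(Z-2)_+$ and use $k\ge q/(q-\alpha)$ to get $Zx^\alpha\le3x^q+|Z-1|^k$. With $M_t:=\mathbb E|Z_t-1|^k$, it follows that
$$\mathbb E_{\bar\pi}\big[x_t^\alpha\mathbf 1\{x_t>1\}\big]=\mathbb E\big[Z_tx_t^\alpha\mathbf 1\{x_t>1\}\big]\le3\,\mathbb Ex_t^q+M_t.\tag{5}$$

**Step 3: moments of the likelihood ratio.** Let $U_\rho$ be the Ornstein–Uhlenbeck operator with correlation $\rho$. Nelson's (1973) hypercontractive inequality states that $\|U_\rho f\|_k\le\|f\|_2$ under the standard Gaussian measure, for $k\ge2$ and $\rho=(k-1)^{-1/2}$. Since $U_\rho$ maps $e^{bg-b^2/2}$ to $e^{\rho bg-\rho^2b^2/2}$, we obtain
$$\big\|ze^{bg-b^2/2}-1\big\|_k^2\le(z-1)^2+z^2\big(e^{(k-1)b^2}-1\big).$$

Let $b=\bar x\tau/\sigma$ and $\lambda:=4k\tau^2/\sigma^2=4(1-\gamma)/(9k)$. We have $e^y-1\le2y$ on $[0,1]$ and $z^2\le2+2(z-1)^2$. So the right-hand side is at most $(1+\lambda)(z-1)^2+\lambda\bar x^2$. By convexity, the $(k/2)$-th power of this quantity is at most
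$$(1+2\lambda)^{k/2-1}\big((1+\lambda)|z-1|^k+\lambda\bar x^k\big)\le e^{k\lambda}\big(|z-1|^k+\lambda x^q\big),$$
where we used $k\ge q$.

Since $\gamma e^{k\lambda}\le\gamma e^{(1-\gamma)/2}\le\sqrt\gamma$, this gives
$$\gamma^{t+1}M_{t+1}\le\sqrt\gamma\,\big(\gamma^tM_t+\lambda\gamma^t\mathbb Ex_t^q\big),\qquad M_0=0.$$
Unrolling the recursion and using $1-\sqrt\gamma\ge(1-\gamma)/2$,
$$\sum_t\gamma^tM_t\le\frac{2\lambda}{1-\gamma}\sum_t\gamma^t\mathbb Ex_t^q\le\sum_t\gamma^t\mathbb Ex_t^q=\frac{\mathcal E^q}{(1-\gamma)\tau^q}.$$
Together with (3)–(5), this proves the inequality of the theorem.

**Step 4: the rate.** On $\mathcal C_m$ we have $K_E=1$, and Lemma 1 gives $K_I\le K$. The choice $\sigma=(\varepsilon^qm^{-\beta/2})^{1/(q+\beta-\alpha)}$ yields the second term of $\mathcal R$. Without noise, (1), Lemma 1 and Jensen's inequality give a gap of at most $K\varepsilon^\alpha/(1-\gamma)$. The learner uses whichever option has the smaller bound. ∎

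## Appendix C: Negative Results

*Proof of Theorem 2.* Let $\Lambda:=\gamma^{-1/\beta}\le L$, $B:=\lceil L^q\rceil$ and $\chi:=1/(1600BL)$. Choose the parameters as in (2), with $D=m$.

**The instances.** A state is $s=(c,t,h,w)$. Here $c$ is a context, $t\in\mathbb N$ is a clock, $h\in[0,1]^m$ holds the hazards, and $w\in[0,1]$ accumulates effort. The metric is the maximum of the discrete metric on $(c,t)$ and the $\ell_\infty$ metric on $(h,w)$, so the diameter is $1$.

Initially, $c$ is uniform, $t=0$, $h=(\delta,\dots,\delta)$ and $w=0$. At each step the context stays fixed, the clock advances, and
$$h_i'=\mathrm{clip}(Lh_i-|a_i|),\qquad w'=\mathrm{clip}(\Lambda w+\|a\|).$$
Thus $p$ and $\mu$ are the same in all instances.

The hidden parameters are independent. The type $\iota_c$ equals $0$ with probability $1-\nu$, and otherwise is uniform on $\{1,\dots,m\}$, in which case $c$ is marked. The gains $\xi_{c,t}$ are uniform on $\{2L,4L,\dots,2BL\}$. With $e_i$ the $i$-th basis vector, we set $\pi_I=0$ and
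$$\begin{aligned}\iota_c=0:&\qquad r=-(w^\beta-\gamma)_+/\Lambda,&&\pi_E=0,\\ \iota_c=i\ge1:&\qquad r=-h_i,&&\pi_E=\xi_{c,t}\,h_i\,e_i.\end{aligned}$$

**The instances lie in $\mathcal C_m$.** For fixed $(c,t)$, the dynamics are $L$-Lipschitz. The reward is $1$-Lipschitz, because $(w^\beta-\gamma)_+$ vanishes for $w\le1/\Lambda$ and has slope at most $\Lambda$ elsewhere. States with different $(c,t)$ are at distance $1$, so both bounds hold for them trivially. Assumption 1 follows with $L_p=L$ and $L_\pi=0$. Likewise, $\pi_E$ is $4BL$-Lipschitz.

For type $0$, the identity $w^\beta=(w^\beta-\gamma)_++\gamma\,\mathrm{clip}(\Lambda w)^\beta$ gives
$$V^{\pi_E}=-w^\beta/\Lambda,\qquad Q^{\pi_E}=r-\gamma(w')^\beta/\Lambda.$$
For type $i$, the expert sends $h_i$ to zero in one step, so $Q^{\pi_E}=-h_i-\gamma h_i'$. In both cases, $Q^{\pi_E}(s,\cdot)$ is $(\beta,1)$-HC and is maximized at $\pi_E(s)$. So Assumption 2 holds and the expert is optimal.

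**The error is small.** Call an episode *fresh* if its context did not occur in an earlier episode. This fails with probability at most $n/N$. In a fresh episode, the parameters of the context have their prior law given the earlier data.

Condition on a fresh episode of type $i\ge1$. The event $h_{t+1,i}>0$ requires
$$h_{t,i}>0\quad\text{and}\quad\big|\xi_{c,t}+\eta_{t,i}/h_{t,i}\big|<L.$$
The gain $\xi_{c,t}$ is independent of $(h_t,\eta_t)$, and at most one of its $B$ values satisfies this inequality. Hence $\mathbb P(h_{t,i}>0)\le B^{-t}$. Since $h_{t,i}\le\delta L^t$ and $B\ge L^q$, we get $\mathbb E\,h_{t,i}^q\le\delta^q$.

The error at any state is at most $2BLh_i\le2BL$ for type $i$, and is zero for type $0$. For large $N$, therefore,
$$\mathbb E[\mathcal E^q]\le(2BL)^q\big(\nu\delta^q+n/N\big)\le2(2BL\chi\varepsilon)^q\le\varepsilon^q/400.$$

**The gap is large.** Let $\iota$ be the type of the deployment episode and $(a_t)$ its actions. Its shortfall is $S:=V^{\pi_E}(s_0)-\sum_t\gamma^tr_t$. The gap equals $\mathbb E[S|\mathcal I]$, and $S\ge0$ because the MDP is deterministic and the expert is optimal. Define
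$$A:=\sum_{t<T}L^{-t-1}\|a_t\|,\qquad A_i:=\sum_{t<T}L^{-t-1}|a_{t,i}|,$$
$$X:=\mathbf 1\{\iota=0,\ A>\delta\sqrt m/4\}+\nu^{-1}\mathbf 1\{\iota\ge1,\ A_\iota\le\delta/2\}.$$

On the first event, $\Lambda\le L$ gives $w_T\ge\min\{1,\Lambda^TA\}$. Also, $V^{\pi_E}(s_0)=0$, rewards are nonpositive, and no action sequence earns more than $V^{\pi_E}(s_T)$ from time $T$ on. Thus
$$S\ge\gamma^Tw_T^\beta/\Lambda\ge\min\{\delta^\alpha,A^\beta\}/\Lambda\ge R_0/(4\Lambda).$$

On the second event, note that $Lh_{t,\iota}\le1$ for $t<T$, so $h_{t+1,\iota}\ge Lh_{t,\iota}-|a_{t,\iota}|$. It follows that $h_{T,\iota}\ge L^T(\delta-A_\iota)\ge1/2$, and
$$S\ge\gamma^Th_{T,\iota}\ge\delta^\alpha/2\ge R_0/(2\nu).$$
In all cases, $S\ge R_0X/(4\Lambda)$.

If the deployment episode is fresh, its actions are independent of $\iota$, because the dynamics do not involve the type. Condition on these actions.

- If $A>\delta\sqrt m/4$, the mean of $X$ is at least $1-\nu\ge1/2$.
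- Otherwise, the triangle inequality gives $\sum_iA_i^2\le A^2\le m\delta^2/16$. At most $m/4$ indices then have $A_i>\delta/2$, so the mean of $X$ is at least $3/4$.

Hence $\mathbb EX\ge\frac12(1-n/N)\ge1/4$. Lemma 3 yields an instance with $\mathcal E\le\varepsilon$ and gap at least $R_0/(32\Lambda)\gtrsim\mathcal R(\varepsilon,m)$.

**Deployment without noise.** If $\hat\pi=\pi_I$, repeat the argument with $\delta_*:=\varepsilon$, so that $\nu=1/2$. The error bound is unchanged. Now $A=0$, so only the second event can occur and $S\ge\nu\delta^\alpha X/2$. The gap is at least $\delta^\alpha/32\gtrsim\varepsilon^\alpha$. ∎

*Proof of Proposition 3.* Use the construction above with $B:=\lceil\max\{8,L^q,L^{1/\zeta}\}\rceil$. Let $t_0:=\lceil\log_B(4n)\rceil$, so that $1\le t_0<n$ and $L^{t_0}\le L(4n)^\zeta$.

Draw a key $\omega^*$ and numbers $\omega_{c,i}$ independently and uniformly from $[0,1]$. For every marked $c$, overwrite $\omega_{c,\iota_c}$ by $\omega^*$. Add to the state a display $g\in[0,1]^m$, with the $\ell_\infty$ metric. It equals $(\omega_{c,i}h_i)_i$ at time $t_0$ and zero at other times. The instances remain in $\mathcal C_m$.

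Let $\hat\nu$ be the fraction of marked contexts. Let $\mathcal F$ consist of the instances in which only the overwritten entries equal $\omega^*$, and $\hat\nu\delta\le\varepsilon/(1-\gamma)$.

**Noise injection.** The error bound is unchanged, since the gains are independent of the new parameters. Let $H$ be the event that $h_{t_0,\iota_c}=0$ in every marked demonstration. By the survival bound above, $H$ fails with probability at most $nB^{-t_0}+n^2/N\le1/4+n^2/N$.

Rerun the demonstrations with the same randomness, but with the display entry $g_{\iota_c}$ forced to zero. This run does not involve $\omega^*$, determines whether $H$ holds, and agrees with the true run on $H$. So, given $H$ and the data, $\omega^*$ is still uniform.

In a fresh deployment episode, $(\omega_{c,i})_i$ is then uniform on $[0,1]^m$ whatever the type, and the actions are again independent of the type. Hence $\mathbb EX\ge\frac12\big(\frac34-\frac{n^2+n}N\big)\ge\frac14$, and Lemma 3 applies.

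The resulting instance can be taken in $\mathcal F$. The first condition holds almost surely. The second follows from the error at time $0$, since $\varepsilon^q\ge\mathcal E^q\ge(1-\gamma)\hat\nu\delta^q\ge((1-\gamma)\hat\nu\delta)^q$.

**On-policy data.** In a marked rollout of $\pi_I$, the first label reveals $i=\iota_c$, and then $\omega^*=g_{t_0,i}/h_{t_0,i}$. The learner returns the policy that plays zero, except that at time $t_0$ it plays $Lh_ie_i$ if $g_i=\omega^*h_i$ for some $i$. This policy is optimal in unmarked contexts and loses at most $\delta L^{t_0}/(1-\gamma)$ in marked ones.

If no rollout is marked, the learner returns $\pi_I$. Since $\hat\nu(1-\hat\nu)^n\le1/n$, its gap is at most
$$\frac{\hat\nu\delta L^{t_0}+\hat\nu(1-\hat\nu)^n}{1-\gamma}\lesssim\varepsilon n^\zeta+\frac1n.\qquad∎$$

## Appendix D: Results with Deadbeat Experts

*Proof of Theorem 4.* Let $\chi:=1/(2400L)$ and $\kappa^2:=\frac{4q}{m}\log\frac1{\chi\varepsilon}$. If $C$ is large enough, then
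$$m^{-1/2}\le\kappa\le(1-1/L)/32.\tag{6}$$
Choose the parameters as in (2), with $D=\kappa^{-2}\asymp m/\log(2/\varepsilon)$.

**The instances.** A state is $s=(c,x)$, where $c$ is a context and $x$ lies on the circle $\mathbb R/2\mathbb Z$. We write $|x-x'|\in[0,1]$ for the distance on the circle. The state metric is the maximum of this distance and the discrete metric on contexts.

Each context has three independent hidden parameters: an offset $z_c$ uniform on the circle, a direction $v_c$ uniform on $\{\pm m^{-1/2}\}^m$, and a mark $b_c\sim\mathrm{Bernoulli}(\nu)$. The unknown directions play a role similar to the unknown rotations in the unstable construction of Simchowitz et al. (2025). Set
$$h(s):=\max\{|x-z_c|,\delta b_c\},\qquad\pi_E(s):=-2Lh(s)v_c,\qquad\pi_I:=0.$$
For an action $a$, let $u:=a-\pi_E(s)$, and let $\perp$ denote the component orthogonal to $v_c$. The reward is $r:=-\min\{1,\|u\|/(2L)\}$. Define
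$$y:=\mathrm{clip}\big(\tfrac12\langle u,v_c\rangle-\tfrac\kappa2\|u^\perp\|\big)=\mathrm{clip}\big(Lh(s)+\tfrac12\langle a,v_c\rangle-\tfrac\kappa2\|a^\perp\|\big).\tag{7}$$
The next state is $(c',z_{c'}+y)$, with $c'$ uniform. The initial state is $(c,z_c)$, with $c$ uniform. Along a trajectory, we write $x_t=z_{c_t}+y_t$, so that
$$y_0=0,\qquad y_{t+1}\le\|u_t\|/2,\qquad h(s_t)=\max\{y_t,\delta b_{c_t}\}.\tag{8}$$

**Properties.** For a fixed context, the second form in (7) is $L$-Lipschitz in $x$ and $1$-Lipschitz in $a$, and the reward is $1$-Lipschitz. Different contexts are at distance $1$, which is the diameter. So Assumption 1 holds, and $\pi_E$ is $4L$-Lipschitz.

We have $V^{\pi_E}=0$ and $Q^{\pi_E}=r$, so the expert is optimal and Assumption 2 holds. The first form in (7) is $1$-Lipschitz in $u$ and does not involve $x$. Coupling two trajectories through the same contexts $c_1,c_2,\dots$ shows that the expert is deadbeat.

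**The error is small.** Call $c_t$ *fresh* if it occurs neither in the retained steps of earlier episodes nor earlier in the current one. This fails with probability at most $(n^2+t)/N$.

In a demonstration, $u_t=\eta_t$. If $c_t$ is fresh, then $v_{c_t}$ is independent of $\eta_t$, and Lemma 2 bounds the probability that $y_{t+1}>0$ by $e^{-m\kappa^2/4}=(\chi\varepsilon)^q$. Moreover, $h(s_t)^q\le\mathbf 1\{y_t>0\}+\delta^qb_{c_t}$ and $\mathbb Eb_{c_t}=\nu$. For large $N$, therefore,
$$\mathbb E[\mathcal E^q]\le(2L)^q\Big(\nu\delta^q+(\chi\varepsilon)^q+\frac{n^2+(1-\gamma)^{-1}}N\Big)\le3(2L\chi\varepsilon)^q\le\frac{\varepsilon^q}{400}.$$

**The gap is large.** The shortfall of the deployment episode is $S=\sum_t\gamma^t\min\{1,\|u_t\|/(2L)\}$. Let $f_t:=\frac12(|\langle a_t,v_{c_t}\rangle|+\kappa\|a_t\|)$, and define
$$A:=\sum_{t<T}L^{-t-1}\|a_t\|,\qquad A':=\sum_{t<T}L^{-t-1}f_t,\qquad U:=\sum_{t<T}L^{-t-1}\|u_t\|,$$
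$$X:=\mathbf 1\Big\{A>\frac\delta{8\kappa}\Big\}+\nu^{-1}\mathbf 1\Big\{A\le\frac\delta{8\kappa},\ b_{c_0}=1,\ A'\le\frac\delta2\Big\}.$$

By (8), $\|a_t\|\le\|u_t\|+L\|u_{t-1}\|+2L\delta$, where $u_{-1}:=0$. Summing and using (6),
$$A\le2U+\frac{2\delta}{1-1/L}\le2U+\frac\delta{16\kappa}.$$
On the first event, this forces $U\ge\delta/(32\kappa)$. Since $\gamma\ge1/L$, we get $S\ge\min\{\gamma^T,U/2\}\ge R_0/64$.

On the second event, $h(s_0)=\delta$, and (7) gives $y_{t+1}\ge\min\{1,Lh(s_t)-f_t\}$. By induction, for $1\le t\le T$,
$$y_t\ge L^t\Big(\delta-\sum_{j<t}L^{-j-1}f_j\Big),$$
because the right-hand side never exceeds $1$. Thus $y_T\ge1/2$, and (8) gives $\|u_{T-1}\|\ge1$. Hence $S\ge\delta^\alpha/(2L)\ge R_0/(2L\nu)$. In all cases, $S\ge R_0X/(64L)$.

It remains to bound $\mathbb EX$. For large $N$, the contexts $c_0,\dots,c_{T-1}$ of the deployment are all fresh with probability at least $1/2$. Condition on the data and on such contexts.

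Whatever the values of $(v_{c_t},b_{c_t})_{t<T}$, each $x_t$ with $t<T$ is uniform and independent of the earlier states and actions, because its offset has not been used before. The actions $a_0,\dots,a_{T-1}$ are therefore independent of $(v_{c_t},b_{c_t})_{t<T}$. Condition on these actions too.

- If $A>\delta/(8\kappa)$, then $X=1$.
- Otherwise, $\mathbb E|\langle a_t,v_{c_t}\rangle|\le\|a_t\|/\sqrt m\le\kappa\|a_t\|$, so the mean of $A'$ is at most $\kappa A\le\delta/8$. By Markov's inequality, $A'\le\delta/2$ with probability at least $3/4$, independently of $b_{c_0}$. The mean of $X$ is at least $3/4$.

Hence $\mathbb EX\ge3/8$. Lemma 3 yields an instance with $\mathcal E\le\varepsilon$ and gap at least
$$R_0/(512L)\gtrsim\mathcal R(\varepsilon,D)\asymp\mathcal R\big(\varepsilon,m/\log(2/\varepsilon)\big).$$

If $\hat\pi=\pi_I$, take $\delta_*:=\varepsilon$ as in Appendix C. Then $A=A'=0$ and $S\ge\nu\delta^\alpha X/(2L)$ with $\nu=1/2$, so the gap is $\gtrsim\varepsilon^\alpha$. ∎
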